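# A Short Proof of the Oracle Property for Double-Penalized Least Squares in Partially Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the asymptotic theory of Ni, Zhang and Zhang (2009) for partially linear models fitted with a smoothing spline and the SCAD penalty. The $d$ linear covariates are centered and i.i.d., with uniformly bounded fourth moments and a well-conditioned covariance matrix. The errors are uncorrelated, have variance $\sigma^2$ and bounded third absolute moments, and are independent of the covariates. The smoothing parameter satisfies $\lambda_1\to0$ and $n\lambda_1^{1/4}\to\infty$, and the SCAD parameter $\lambda_2$ is negligible relative to the nonzero coefficients. For $d=o(n^{1/2})$ we show that every local minimizer is $\sqrt{n/d}$-consistent. If also $\sqrt{n/d}\,\lambda_2\to\infty$, the oracle estimator is the only local minimizer with probability tending to one. For fixed $d$, its nonzero part has the claimed normal limit if and only if the average squared error tends to $\sigma^2$ in probability. This holds for independent errors but can fail for uncorrelated ones, so the original statement needs that correction. The proof rests on a dimension count, a second-moment calculation and one inequality for the first-order conditions.

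**Keywords:** Oracle property; Semiparametric regression; Smoothing splines; Smoothly clipped absolute deviation; Variable selection

## 1. Introduction

In the partially linear model $Y=\mathbf x^T\boldsymbol\beta+f(t)+\varepsilon$, one often wishes to identify the nonzero entries of $\boldsymbol\beta$ while treating the smooth function $f$ as a nuisance. Ni, Zhang and Zhang (2009), hereafter NZZ, do this by combining a roughness penalty on $f$ with the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). Their main result is the oracle property: the estimator finds the zero coefficients, and estimates the others as well as if the zeros were known. They also obtain a rate and selection consistency when the dimension $d$ grows with $n$.

The argument of NZZ has two layers. The spline is handled through Theorem 1 of Heckman (1986) and its four supporting propositions. The penalty is handled as in Fan and Li (2001) and Fan and Peng (2004): one Taylor expansion locates a local minimizer in a small ball, and a second shows that it is sparse. Related theorems have been proved for other estimators. Xie and Huang (2009) use regression splines, for which profiling is a projection. Cheng, Zhang and Shang (2015) use smoothing splines with the adaptive LASSO, and draw on reproducing kernel and empirical process theory.

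For linear models, more direct treatments of SCAD are available. Kim, Choi and Oh (2008) show that the oracle estimator is a local minimizer and, under further conditions, the global one. Kim and Kwon (2012) give conditions under which it is the only local minimizer. Loh and Wainwright (2015) bound all stationary points by pairing the first-order condition with the estimation error, and Loh and Wainwright (2017) obtain uniqueness by a primal-dual witness construction. The last two papers allow $d\gg n$, but require the curvature of the loss to dominate the concavity of the penalty. The assumptions of NZZ do not imply this.

In this work we derive all four theorems of NZZ, with the correction described below, from three short lemmas. We borrow the pairing device of Loh and Wainwright. The observation that shortens the proof is that the penalty can work against us in a coordinate only if the error there is already much larger than $\lambda_2$. Its effect is then absorbed by the quadratic loss, however concave the penalty is. Localization, expansion of the penalty and construction of a candidate solution all become unnecessary. About the variance of the smoother we need only that its trace is $o(n)$, and a dimension count gives this. No asymptotic result on splines or penalized estimation is invoked.

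The argument also removes two hypotheses of NZZ, namely their regularity condition on the $t_i$ and the restriction $d=o(n\lambda_1^{1/4})$. One assertion, however, must be corrected. Theorem 2(b) of NZZ states asymptotic normality for errors that are merely uncorrelated, and this is false. We prove it under a condition that is necessary and sufficient, and that independent errors satisfy.

Section 2 defines the estimator and states the lemmas and theorems. Section 3 discusses their scope. Complete proofs are in the Appendix.

## 2. The Double-Penalized Estimator and Its Asymptotics

### 2.1. The Estimator and Regularity Conditions

We observe
$$y_i=\mathbf x_i^T\boldsymbol\beta_0+f(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
or $\mathbf Y=\mathbf X\boldsymbol\beta_0+\mathbf f+\boldsymbol\varepsilon$. The points $0\le t_1<\dots<t_n\le1$ are nonrandom and otherwise arbitrary. The function $f$ is fixed, $f'$ is absolutely continuous, and $J^2(f)=\int_0^1(f'')^2<\infty$.

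The first $q$ entries of $\boldsymbol\beta_0\in\mathbb R^d$ are nonzero and the rest vanish. Vectors and matrices are partitioned accordingly, as in $\boldsymbol\beta_0=(\boldsymbol\beta_{10}^T,\mathbf 0^T)^T$. Put $b=\min_{j\le q}|\beta_{0j}|$, with $b=\infty$ if $q=0$. We write $\|\cdot\|$ for the Euclidean or operator norm, and suppress dependence on $n$.

For nonrandom $\lambda_1>0$ and $\lambda_2\ge0$, the criterion of NZZ is
$$\frac12\sum_{i=1}^n\{y_i-\mathbf x_i^T\boldsymbol\beta-g(t_i)\}^2+\frac{n\lambda_1}2J^2(g)+n\sum_{j=1}^dp(|\beta_j|).\tag{2.2}$$
Here $p$ is the SCAD penalty with a fixed parameter $a>2$. It is continuous on $[0,\infty)$, differentiable on $(0,\infty)$, and has $p(0)=0$. Beyond this we use only that
$$0\le p'\le\lambda_2,\qquad p'=\lambda_2\ \text{ on }(0,\lambda_2],\qquad p'=0\ \text{ on }(a\lambda_2,\infty).\tag{2.3}$$

We take from Green and Silverman (1994, Chapter 2) the fact that defines the smoothing matrix $\mathbf K$. Each $\mathbf g\in\mathbb R^n$ has a unique natural cubic spline interpolant $g$ at the $t_i$. It depends linearly on $\mathbf g$, minimizes $J^2$ among all interpolants, and satisfies $J^2(g)=\mathbf g^T\mathbf K\mathbf g$ with $\mathbf K$ symmetric and nonnegative definite. In particular, $\mathbf f^T\mathbf K\mathbf f\le J^2(f)$.

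Let $\mathbf A=(\mathbf I+n\lambda_1\mathbf K)^{-1}$ and $\mathbf M=\mathbf I-\mathbf A$. Both have eigenvalues in $[0,1]$. Minimizing (2.2) over $g$ leaves
$$Q(\boldsymbol\beta)=\tfrac12(\mathbf Y-\mathbf X\boldsymbol\beta)^T\mathbf M(\mathbf Y-\mathbf X\boldsymbol\beta)+n\sum_{j=1}^dp(|\beta_j|).$$
Define $\mathbf G=n^{-1}\mathbf X^T\mathbf M\mathbf X$ and $\mathbf z=n^{-1}\mathbf X^T\mathbf M(\mathbf f+\boldsymbol\varepsilon)$. Then
$$n^{-1}Q(\boldsymbol\beta_0+\mathbf u)=\text{const}+\tfrac12\mathbf u^T\mathbf G\mathbf u-\mathbf z^T\mathbf u+\sum_{j=1}^dp(|\beta_{0j}+u_j|).\tag{2.4}$$
The *oracle estimator* $\tilde{\boldsymbol\beta}$ minimizes the quadratic part of $Q$ subject to $\boldsymbol\beta_2=\mathbf 0$. When $\mathbf G$ is positive definite,
$$\tilde{\boldsymbol\beta}_1=\boldsymbol\beta_{10}+\mathbf G_{11}^{-1}\mathbf z_1,\qquad\tilde{\boldsymbol\beta}_2=\mathbf 0.\tag{2.5}$$

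Two conditions on the data are in force throughout.

**(A1)** The $\mathbf x_i$ are i.i.d. with mean zero and covariance $\mathbf R$, and $Ex_{ij}^4\le\mu$ for a constant $\mu$.

**(A2)** The $\varepsilon_i$ are uncorrelated, with mean zero, variance $\sigma^2$ and $E|\varepsilon_i|^3\le\nu$ for a constant $\nu$. The vector $\boldsymbol\varepsilon$ is independent of $\mathbf X$.

These are the assumptions of NZZ, with two points made explicit that they leave unstated: the errors are independent of the covariates, and the fourth-moment bound is uniform when $d$ grows. We also use the following conditions, of which the first two are theirs.

**(C1)** $\lambda_2/b\to0$.

**(C2)** The eigenvalues of $\mathbf R$ lie in $[c_1,c_2]$ for constants $0<c_1\le c_2<\infty$.

**(C3)** $\lambda_1\to0$, $n\lambda_1^{1/4}\to\infty$ and $d=o(n^{1/2})$.

### 2.2. Three Lemmas

The first lemma says that the smoother uses a vanishing fraction of the available degrees of freedom.

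**Lemma 1.** *For every positive integer $m$,*
$$\frac{\operatorname{tr}\mathbf A}{n}\le\frac4m+\frac2n+\frac{m^4}{n^4\lambda_1}.$$
*Hence $\operatorname{tr}\mathbf A=o(n)$ if $n\lambda_1^{1/4}\to\infty$.*

The proof is the classical combination of the min-max principle with piecewise polynomial approximation; compare Birman and Solomjak (1967). Much finer eigenvalue information is known for regular designs (Utreras, 1983), but we have no need of it.

**Lemma 2.** *Under (A1), (A2), (C2) and (C3),*
$$\|\mathbf G-\mathbf R\|=o_p(1),\qquad\|\mathbf z-n^{-1}\mathbf X^T\boldsymbol\varepsilon\|=o_p(\sqrt{d/n}),\qquad\|\mathbf z\|=O_p(\sqrt{d/n}).$$

We split $\mathbf z$ into a leading term, a smoothing bias and smoothed noise, as NZZ do following Heckman (1986), and compute the second moment of each piece. The last lemma is deterministic and contains all the work on the penalty.

**Lemma 3.** *Let $0<c\le1$. Suppose that the eigenvalues of $\mathbf G$ lie in $[c,1/c]$ and that $b\ge(a+2/c)\lambda_2$.*

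*(a) $Q$ attains its minimum, and every local minimizer $\hat{\boldsymbol\beta}$ satisfies $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|\le2\|\mathbf z\|/c$.*

*(b) If also $\|\mathbf z\|<c^2\lambda_2/3$, then $\tilde{\boldsymbol\beta}$ is the only local minimizer of $Q$.*

### 2.3. Asymptotic Theory: Fixed Dimension

Let $d$, $\boldsymbol\beta_0$ and the distribution of $\mathbf x_i$ be fixed, with $\mathbf R$ positive definite. Write $V_n=n^{-1}\sum_i\varepsilon_i^2$.

**Theorem 1.** *Assume (A1) and (A2), and let $\lambda_1\to0$, $n\lambda_1^{1/4}\to\infty$ and $\lambda_2\to0$.*

*(a) With probability tending to one, $Q$ attains its minimum. Moreover, $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_p(n^{-1/2})$ uniformly over all local minimizers $\hat{\boldsymbol\beta}$.*

*(b) If also $n^{1/2}\lambda_2\to\infty$, then with probability tending to one the only local minimizer is $\hat{\boldsymbol\beta}=\tilde{\boldsymbol\beta}$. In particular, $\hat{\boldsymbol\beta}_2=\mathbf 0$.*

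*(c) Under the conditions of (b), with $q\ge1$,*
$$n^{1/2}(\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})\xrightarrow{d}N(\mathbf 0,\sigma^2\mathbf R_{11}^{-1})$$
*if and only if $V_n\xrightarrow{p}\sigma^2$. The latter holds whenever the errors are pairwise independent.*

Part (a) contains Theorem 1 of NZZ, and part (b) contains their Theorem 2(a). Part (c) proves their Theorem 2(b) in every case allowed by (A1) and (A2) in which it is true.

To see that the condition on $V_n$ is not automatic, take $\varepsilon_i=S\eta_i$. Here the $\eta_i$ are independent symmetric signs, and $S>0$ is independent of them, with $S^2$ equal to $\sigma^2/2$ or $3\sigma^2/2$ with equal probability. Take all of these independent of $\mathbf X$. The errors are bounded and satisfy (A2), but $V_n=S^2$ for every $n$. Equation (A.6) below shows that the limit law is then a mixture of two different normal laws.

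### 2.4. Asymptotic Theory: Diverging Dimension

Now $d$, $q$, $\boldsymbol\beta_0$ and the distribution of $\mathbf x_i$ may all change with $n$.

**Theorem 2.** *Assume (A1), (A2) and (C1)–(C3).*

*(a) With probability tending to one, $Q$ attains its minimum. Moreover, $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_p(\sqrt{d/n})$ uniformly over all local minimizers $\hat{\boldsymbol\beta}$.*

*(b) If also $\sqrt{n/d}\,\lambda_2\to\infty$, then with probability tending to one the only local minimizer is $\hat{\boldsymbol\beta}=\tilde{\boldsymbol\beta}$. In particular, $\hat{\boldsymbol\beta}_2=\mathbf 0$.*

The two parts contain Theorems 3 and 4 of NZZ. Part (a) places no lower bound on $\lambda_2$, so it covers nonzero coefficients smaller than $\sqrt{d/n}$. In that case the penalty is not smooth on the ball used in the usual localization argument. Lemma 3 is unaffected, since it involves no expansion.

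## 3. Discussion

Each lemma replaces one part of the earlier proof. Lemma 1 replaces the spectral theory of splines, Lemma 2 replaces Heckman's propositions, and Lemma 3 replaces both expansions of Fan and Li. Fixed and diverging dimensions are treated together. That a nonconvex criterion can have the oracle estimator as its only local minimizer was known for linear models (Kim and Kwon, 2012). Our contribution is the brief derivation, under the assumptions of NZZ.

Except in the final characteristic function calculation, independence of $\boldsymbol\varepsilon$ and $\mathbf X$ is used only through $E(\boldsymbol\varepsilon\boldsymbol\varepsilon^T\mid\mathbf X)=\sigma^2\mathbf I$. Theorem 1(a,b), Theorem 2 and the expansion (A.5) therefore hold under this weaker assumption. If the pairs $(\mathbf x_i,\varepsilon_i)$ are i.i.d., with $\varepsilon_i$ having conditional mean zero and conditional variance $\sigma^2$, the normal limit follows from (A.5) and the ordinary central limit theorem.

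The proof shares the restrictions of the original theory. Lemma 2 needs the covariates to have mean zero at every $t_i$, and Lemma 3 needs $\mathbf G$ to be positive definite, which excludes $d>n$. Tuning parameters chosen from the data, for example by REML or BIC, are not covered.

## Appendix: Proofs

### Proof of Lemma 1

Mark the points $0,m/n,2m/n,\dots$ in $[0,1]$, and also the design points $t_m,t_{2m},\dots$. There are at most $2n/m+1$ marks. Let $\tau_i$ be the last mark not exceeding $t_i$. The first family of marks ensures that $t_i-\tau_i\le m/n$. The second ensures that at most $m$ indices $i$ share the same $\tau_i$, so each point of $[0,1]$ other than a mark lies in at most $m$ of the intervals $[\tau_i,t_i]$.

Consider the vectors $\mathbf g$ whose spline interpolant has $g=g'=0$ at every mark. They form a subspace of codimension at most $r=4n/m+2$. On this subspace, Cauchy–Schwarz gives
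$$g(t_i)^2=\Big\{\int_{\tau_i}^{t_i}(t_i-w)g''(w)\,dw\Big\}^2\le(m/n)^3\int_{\tau_i}^{t_i}(g'')^2.$$
Summing over $i$ yields $\|\mathbf g\|^2\le m^4n^{-3}\,\mathbf g^T\mathbf K\mathbf g$.

By the min-max principle, at most $r$ eigenvalues of $n\lambda_1\mathbf K$ are below $n^4\lambda_1/m^4$. The corresponding eigenvalues of $\mathbf A$ are at most $1$, and all others are at most $m^4/(n^4\lambda_1)$. This proves the bound. For the last assertion, let $n\to\infty$ and then $m\to\infty$. ∎

### Proof of Lemma 2

Since the rows of $\mathbf X$ are independent and centered, every nonrandom $n\times n$ matrix $\mathbf B$ satisfies
$$E(\mathbf X^T\mathbf B\mathbf X)=(\operatorname{tr}\mathbf B)\,\mathbf R.\tag{A.1}$$
Hence $\|E\mathbf G-\mathbf R\|\le c_2\operatorname{tr}\mathbf A/n\to0$ by Lemma 1. Next,
$$nG_{jk}=\sum_iM_{ii}x_{ij}x_{ik}+\sum_{i<l}M_{il}(x_{ij}x_{lk}+x_{lj}x_{ik}).$$
The summands are uncorrelated. Indeed, two terms of the first sum are independent, and in any other pair, one term is linear in a centered row that the other does not involve. Therefore
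$$\operatorname{var}(nG_{jk})\le\mu\sum_iM_{ii}^2+4\mu\sum_{i<l}M_{il}^2\le2\mu\operatorname{tr}\mathbf M^2\le2\mu n.$$
Summing over $j$ and $k$ gives $E\|\mathbf G-E\mathbf G\|^2\le2\mu d^2/n\to0$. This proves the first assertion.

For the other two, write $n\mathbf z=\mathbf X^T\boldsymbol\varepsilon+\mathbf X^T\mathbf M\mathbf f-\mathbf X^T\mathbf A\boldsymbol\varepsilon$. Because $\{x/(1+x)\}^2\le x$ for $x\ge0$, we have $\|\mathbf M\mathbf f\|^2\le n\lambda_1\mathbf f^T\mathbf K\mathbf f\le n\lambda_1J^2(f)$. Also $\operatorname{tr}\mathbf R\le c_2d$, and $\operatorname{tr}\mathbf A^2\le\operatorname{tr}\mathbf A=o(n)$. Using (A.1) and $E(\boldsymbol\varepsilon\boldsymbol\varepsilon^T\mid\mathbf X)=\sigma^2\mathbf I$, we obtain
$$\begin{aligned}
E\|\mathbf X^T\boldsymbol\varepsilon\|^2&=n\sigma^2\operatorname{tr}\mathbf R=O(nd),\\
E\|\mathbf X^T\mathbf M\mathbf f\|^2&=\|\mathbf M\mathbf f\|^2\operatorname{tr}\mathbf R=o(nd),\\
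E\|\mathbf X^T\mathbf A\boldsymbol\varepsilon\|^2&=\sigma^2\operatorname{tr}\mathbf A^2\operatorname{tr}\mathbf R=o(nd).
\end{aligned}$$
Markov's inequality finishes the proof. ∎

### Proof of Lemma 3

By (2.4), $Q$ is continuous and tends to infinity with $\|\boldsymbol\beta\|$, so it attains its minimum. Let $\hat{\boldsymbol\beta}$ be any local minimizer, and put $\mathbf u=\hat{\boldsymbol\beta}-\boldsymbol\beta_0$ and $\mathbf s=\mathbf z-\mathbf G\mathbf u$. The one-sided derivatives of (2.4) in coordinate $j$ give
$$s_j=\operatorname{sign}(\hat\beta_j)\,p'(|\hat\beta_j|)\ \text{ if }\hat\beta_j\ne0,\qquad|s_j|\le\lambda_2\ \text{ if }\hat\beta_j=0.\tag{A.2}$$

(a) For $j>q$ we have $u_j=\hat\beta_j$, so $s_ju_j\ge0$. For $j\le q$, a nonzero $s_j$ forces $|\hat\beta_j|\le a\lambda_2$ by (2.3), and hence $|u_j|\ge b-a\lambda_2$. Thus
$$s_j=0\quad\text{or}\quad|u_j|\ge2\lambda_2/c\qquad(j\le q).\tag{A.3}$$
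Since $|s_j|\le\lambda_2$, it follows that $-s_ju_j\le cu_j^2/2$ for every $j$. Consequently
$$c\|\mathbf u\|^2\le\mathbf u^T\mathbf G\mathbf u=\mathbf z^T\mathbf u-\mathbf s^T\mathbf u\le\|\mathbf z\|\,\|\mathbf u\|+\tfrac c2\|\mathbf u\|^2,\tag{A.4}$$
which gives $\|\mathbf u\|\le2\|\mathbf z\|/c$.

(b) Now $\|\mathbf u\|<2c\lambda_2/3<\lambda_2$ and $\|\mathbf s\|\le\|\mathbf z\|+\|\mathbf u\|/c<\lambda_2$. If $j>q$ and $\hat\beta_j\ne0$, then $0<|\hat\beta_j|<\lambda_2$, so (2.3) and (A.2) give $|s_j|=\lambda_2$, a contradiction. Hence $\mathbf u_2=\mathbf 0$.

For $j\le q$ the second alternative in (A.3) is excluded, so $\mathbf s_1=\mathbf 0$. This says that $\mathbf G_{11}\mathbf u_1=\mathbf z_1$, and therefore $\hat{\boldsymbol\beta}=\tilde{\boldsymbol\beta}$ by (2.5). ∎

### Proof of Theorem 2 and Theorem 1(a,b)

Take $c=\min\{1,\,c_1/2,\,1/(2c_2)\}$. By Lemma 2, the eigenvalues of $\mathbf G$ lie in $[c,1/c]$ with probability tending to one. By (C1), $b\ge(a+2/c)\lambda_2$ for large $n$. Since $\|\mathbf z\|=O_p(\sqrt{d/n})$, Lemma 3(a) gives Theorem 2(a). If $\sqrt{n/d}\,\lambda_2\to\infty$, then $\|\mathbf z\|=o_p(\lambda_2)$, and Lemma 3(b) gives Theorem 2(b).

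The hypotheses of Theorem 1 imply (C1)–(C3), so its parts (a) and (b) are special cases. ∎

### Proof of Theorem 1(c)

Let $\mathbf X_1$ consist of the first $q$ columns of $\mathbf X$. Part (b), (2.5) and Lemma 2 give
$$n^{1/2}(\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})=n^{-1/2}\mathbf R_{11}^{-1}\mathbf X_1^T\boldsymbol\varepsilon+o_p(1).\tag{A.5}$$
Fix $\mathbf h\in\mathbb R^q$. The entries of $\mathbf X_1\mathbf R_{11}^{-1}\mathbf h$ are i.i.d., with mean zero, variance $v=\mathbf h^T\mathbf R_{11}^{-1}\mathbf h$ and finite third absolute moment. Their characteristic function $\phi$ agrees with that of $N(0,v)$ to second order, so $|\phi(w)-e^{-vw^2/2}|\le C|w|^3$ for all real $w$ and some constant $C$.

Condition on $\boldsymbol\varepsilon$, and use $|\prod\alpha_k-\prod\gamma_k|\le\sum|\alpha_k-\gamma_k|$ for complex numbers of modulus at most one. Since $\sum_kE|n^{-1/2}\varepsilon_k|^3\le\nu n^{-1/2}$, we get
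$$E\exp\{\mathrm i\,n^{1/2}\mathbf h^T(\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})\}=E\prod_{k=1}^n\phi(n^{-1/2}\varepsilon_k)+o(1)=Ee^{-vV_n/2}+o(1).\tag{A.6}$$

If $V_n\xrightarrow{p}\sigma^2$, the right side tends to $e^{-v\sigma^2/2}$ by bounded convergence, which proves the normal limit. Conversely, suppose that the normal limit holds. Choosing $\mathbf h$ with $v=2$ and with $v=4$ gives $Ee^{-V_n}\to e^{-\sigma^2}$ and $Ee^{-2V_n}\to e^{-2\sigma^2}$. Hence $E(e^{-V_n}-e^{-\sigma^2})^2\to0$, and so $V_n\xrightarrow{p}\sigma^2$.

Finally, let the errors be pairwise independent, and put $V_n'=n^{-1}\sum_k\varepsilon_k^2\,I(\varepsilon_k^2\le n)$. Then $E|V_n-V_n'|\le\nu n^{-1/2}$ and $\operatorname{var}(V_n')\le\nu n^{-1/2}$. As $EV_n=\sigma^2$, it follows that $V_n\xrightarrow{p}\sigma^2$. ∎
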